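# Uniqueness and Stability of Second Order Gibbs Potentials on Round Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the shape of the image domain decides whether a homogeneously parametrised Gibbs Random Field of second order determines its potentials. We prove that they are unique up to additive constants on every union of balls whose radius exceeds a fixed multiple of the interaction range. This radius is optimal up to a constant factor. We also find the order of the minimax error of learning the potentials from one labelling on an arbitrary domain, and characterise the convex plane domains for which it tends to zero under dilation for all neighbourhood structures. Discs belong to this class, whereas axis-parallel rectangles do not.

## 1 Introduction

#### Motivation and goals

Gibbs Random Fields (GRFs) of second order with long-range, translation invariant interactions can serve as priors for shapes. Flach and Schlesinger [6] learn such priors from examples and prune the neighbourhood structure according to the size of the learned potentials. This presupposes that the distribution determines the potentials. The difficulty is that a function of a single label can be moved from one class of edges to another. Such a move is invisible in the interior of the image and can be detected only at its boundary.

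The theorem proved in [6, Appendix A] handles this by a rank condition. Attach to each pixel the binary vector which records which of its neighbours lie in the domain. If these vectors span the whole space, then the potentials are unique up to additive constants. The theorem does not say which domains satisfy the condition. Nor does it say whether distant potentials give distant distributions, which is what learning requires. These two questions are the subject of this paper.

#### Related work

The closest earlier results are of two kinds.

*Algebraic results* describe the transformations which preserve a distribution. They are classical for potentials on the infinite lattice [7] and for finite graphs with a separate potential on each edge [12]. In neither setting does the shape of a boundary play a role. For potentials shared by all parallel edges of a finite domain, we know of no criterion beyond the rank condition of [6].

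*Statistical results* bound the error of estimation from a single sample. Dagan et al. [5] estimate an Ising interaction matrix from a $k$-dimensional linear family on $n$ nodes with squared Frobenius error $O(k\log n)$. The paper [4] treats binary labels with one unknown coupling strength and external fields which depend on known features. For linear fields, the smallest eigenvalue of the feature Gram matrix enters its bounds as a given parameter. Mukherjee, Mukherjee and Karmakar [9] obtain the rate $n^{-1/2}$ for Potts models with one coupling and a constant field, in particular on graphs of bounded degree. In our model the analogous eigenvalue is dictated by the boundary of the domain, and the main task is to determine it.

Several of our tools are borrowed. The statistical part uses Besag's coding method [2], conditioning arguments as in [5], and Le Cam's two-point method [11]. The geometric part uses Hlawka's transference argument (see [3]). It also uses the idea, familiar from Bárány and Larman [1], that thin caps of a ball behave well in most directions. The counterexamples for convex domains adapt the switching polynomials of discrete tomography [8].

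#### Contributions

Our main result, Theorem 2, replaces the rank condition by a geometric one. The potentials are unique on every union of balls of radius $r\ge C_0d$, where $d$ is the interaction range and $C_0$ depends only on the dimension. No convexity, connectivity or genericity is assumed, and the neighbourhood structure is arbitrary.

We also make uniqueness quantitative. Theorem 1 shows on every finite domain that the rank condition is necessary, and that a single eigenvalue governs both stability and the minimax error. It needs no mixing assumption and loses no logarithmic factor, although its constants, unlike those of [4,5], depend on the degree of the graph. Theorem 2 gives the order of this eigenvalue for balls. Theorem 3 gives a necessary and sufficient condition for a convex plane domain to permit consistent estimation for all neighbourhood structures.

Section 2 defines the model and states the theorems. Section 3 works out examples, including the usual rectangular image. The proofs are in the appendices.

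## 2 The model and its potentials

#### Probability distribution

We use the model of [6] in an arbitrary dimension $m\ge2$. Let $D\subset\mathbb Z^m$ be a finite non-empty set of pixels and $K$ a set of $q\ge2$ labels. A neighbourhood structure is a finite set $A\subset\mathbb Z^m$ with $A\cap -A=\{0\}$ and $A'=A\setminus\{0\}\neq\emptyset$. Put

$$\bar A=A\cup -A,\qquad N=|\bar A|,\qquad d=\max_{a\in A}|a|,\qquad s=\min_{a\ne b\in\bar A}|a-b| .$$

Vectors are measured in the Euclidean norm, so $1\le s\le d$. With $E_a=\{t\in D: t+a\in D\}$, the probability of a labelling $y\colon D\to K$ is

$$p_u(y)=\frac{\exp H_u(y)}{Z(u)},\qquad H_u(y)=\sum_{t\in D}u_0(y_t)+\sum_{a\in A'}\sum_{t\in E_a}u_a(y_t,y_{t+a}). \tag{1}$$

We remove the additive constants by requiring each $u_a$ to have mean zero, and denote the resulting space by $\mathcal U$. The subset $\mathcal U_M$ consists of the potentials with all values in $[-M,M]$. For a function $f$ on $K$ or $K^2$, let $\|f\|^2$ be the mean of $f^2$, and put $\|u\|^2=\sum_{a\in A}\|u_a\|^2$. For $a\in A'$, the *interaction part* $u_a^\circ$ is obtained from $u_a$ by subtracting its row and column means.

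For $t\in D$ and $a\in\bar A$, let $z_a(t)=1$ if $t+a\in D$ and $z_a(t)=0$ otherwise. For $c\in\mathbb R^{\bar A}$ define

$$F_c(t)=\sum_{a\in\bar A}c_az_a(t),\qquad \lambda=\lambda(D,A)=\min_{|c|=1}\sum_{t\in D}F_c(t)^2. \tag{2}$$

In this notation, the theorem of [6] states that $u\mapsto p_u$ is injective on $\mathcal U$ if $\lambda>0$.

#### Estimation of Gibbs potentials

We consider supervised learning from one labelling $y\sim p_u$. Its minimax error is

$$R=\inf_{\hat u}\ \sup_{u\in\mathcal U_M}\ \mathbb E_u\|\hat u(y)-u\|^2,$$

where the infimum runs over all estimators. We write $\mathrm{TV}(p,p')=1-\sum_y\min\{p(y),p'(y)\}$.

**Theorem 1.** *Let $D$ be any finite domain and $M>0$. There are constants $\kappa,C>0$, depending only on $N$, $q$ and $M$, such that the following holds.*

*(a) The map $u\mapsto p_u$ is injective on $\mathcal U$ if and only if $\lambda>0$.*

*(b) For all $u,u'\in\mathcal U_M$,*

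$$\mathrm{TV}(p_u,p_{u'})\ge1-\exp\bigl(-\kappa\lambda\|u-u'\|^2\bigr).$$

*(c) The minimax error satisfies*

$$\frac{\kappa}{1+\lambda}\le R\le\frac{C}{1+\lambda}.$$

*The estimator giving the upper bound also satisfies $|E_a|\,\mathbb E_u\|\hat u_a^\circ-u_a^\circ\|^2\le C$ for all $a\in A'$ and $u\in\mathcal U_M$.*

The proof is in Appendix A.

*Remark 1.* A sample of $n$ independent labellings is one labelling of $n$ distant copies of $D$. Its minimax error is therefore of order $1/(1+n\lambda)$.

#### Round domains

Let $B(x,r)$ be the closed ball with centre $x\in\mathbb R^m$ and radius $r$. We call $D$ *$r$-round* if it is a finite union of digital balls $B(x,r)\cap\mathbb Z^m$. For example, any non-empty finite set of pixels becomes $r$-round after dilation by a ball of radius $r$.

**Theorem 2.** *There are constants $C_0,C_1,\gamma>0$, depending only on $m$, with the following property. If $D$ is $r$-round and $r\ge C_0d$, then the potentials of the model (1) are unique up to additive constants. Moreover,*

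$$\lambda\ge\gamma\,4^{-N}N^{-3}\,s\,r^{m-1}. \tag{3}$$

*If $D$ is a single digital ball of radius $r\ge C_0d$, then also $\lambda\le C_1s\,r^{m-1}$.*

The proof is in Appendix B. Together with Theorem 1, this gives $R=O\bigl(1/(s\,r^{m-1})\bigr)$ on all such domains and

$$R\asymp\frac1{s\,r^{m-1}}$$

on a ball. The implied constants depend only on $m$, $N$, $q$ and $M$. In particular, they do not depend on the interaction range.

*Remark 2.* The condition on $r$ is optimal up to the factor $C_0$, for every $A$. In a ball of radius $r<d/2$ the longest vector of $A$ produces no edge, so $\lambda=0$.

#### Convex domains

Let $P\subset\mathbb R^2$ be compact and convex with non-empty interior, and let $D_n=nP\cap\mathbb Z^2$. A boundary point of $P$ is *regular* if it has only one outer unit normal. Let $\mathcal N$ be the closure of the set of normals at regular points. A direction is *rational* if it is parallel to a non-zero lattice vector. Removing from $\mathcal N$ its isolated rational points leaves a compact, possibly empty set $\mathcal N^*$.

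**Theorem 3.** *As $n\to\infty$, the following alternative holds.*

*(a) If the convex hull of $\mathcal N^*$ contains the origin, then $\lambda(D_n,A)\asymp n$ and $R\asymp1/n$ for every fixed $A$.*

*(b) Otherwise there is an $A$ for which $\lambda(D_n,A)$ stays bounded and $R$ stays bounded away from zero.*

The proof is in Appendix C. Case (a) includes half-discs and polygons all of whose slopes are irrational. Case (b) includes quarter-discs with axis-parallel sides and polygons all of whose slopes are rational.

## 3 Examples

#### Rectangles

Let $D$ be an axis-parallel box with at least $2d+1$ pixels per side, and suppose that $\bar A\supset\{0,1\}^m$. In the plane this covers every structure containing the 8-neighbourhood. Then, whatever the size of the box,

$$9^{-m}\le\lambda\le2^{-m}. \tag{4}$$

For the upper bound, take $c_a=(-1)^{a_1+\dots+a_m}$ on $\{0,1\}^m$ and $c_a=0$ elsewhere. Then $|c|^2=2^m$, and $F_c$ is the indicator function of one corner pixel.

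For the lower bound, put $e=\lfloor d\rfloor$. On an interval $\{1,\dots,n\}$ with $n\ge2e+1$ and offsets $-e,\dots,e$, we have for $1\le j\le e$

$$c_{-j}=F_c(j+1)-F_c(j),\qquad c_j=F_c(n-j)-F_c(n-j+1),$$

and $c_0=F_c(1)+F_c(n)-F_c(e+1)$. Each formula has at most three terms, and each value of $F_c$ is used at most three times. Hence $|c|^2\le9\sum_tF_c(t)^2$. For a box with offsets $\{-e,\dots,e\}^m$, the matrix $(z_a(t))$ is a Kronecker product of $m$ interval matrices. Restricting the offsets to $\bar A$ cannot decrease the minimum in (2). This proves (4).

So the potentials on a rectangle are unique, but they cannot be estimated consistently from one labelling, however large it is.

#### Diamonds

Even exact uniqueness can fail on large convex domains. Take the 4-neighbourhood on

$$D=\{t\in\mathbb Z^2:|t_1-\tfrac12|+|t_2-\tfrac12|\le n\}.$$

In each coordinate, the step towards the centre stays in $D$. The step away from it stays in $D$ exactly when the left-hand side is at most $n-1$. Thus every pixel has equally many horizontal and vertical neighbours. For any function $\phi$ on $K$, we can add $\phi(k)+\phi(k')$ to the horizontal potential and subtract it from the vertical one without changing $p_u$. Hence $\lambda=0$ for all $n$.

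#### Estimation of the interaction structure

The pruning rule of [6] removes the vector with the smallest $\|u_a\|$. On a rectangle, consider the potentials

$$v_0(k)=v_{(1,1)}(k,k')=\phi(k),\qquad v_{(1,0)}(k,k')=v_{(0,1)}(k,k')=-\phi(k),$$

with all others zero, where $\phi\neq0$ has mean zero. The distributions $p_v$ and $p_0$ differ only at one corner pixel. No estimator can therefore recover $\|u_{(1,1)}\|$ consistently from one labelling. On round domains the norms $\|u_a\|$ can be recovered as $r\to\infty$, by Theorems 1 and 2. The norms $\|u_a^\circ\|$ can be recovered on every domain, with squared error $O(1/|E_a|)$.

## 4 Conclusions

The potentials of a homogeneously parametrised GRF are unique as soon as the domain is round at a fixed multiple of the interaction range. How accurately they can be learned depends on the boundary. The squared error is inversely proportional to the perimeter on a disc, and need not decrease at all on a rectangle. These statements concern the model (1) defined on the domain in question. Cutting a disc out of a rectangular sample does not in general produce a sample of the model on that disc.

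Two questions remain open. We have not determined the best value of $C_0$. Our constants also deteriorate rapidly with $N$, and we do not know whether (3) holds for all $r\ge C_0d$ with a factor independent of $N$.

## Appendix A. Stability and estimation on arbitrary domains

We first relate $\lambda$ to the local conditional distributions, and then derive the parts of Theorem 1.

#### Local form of the energy

Decompose $v\in\mathcal U$ as

$$v_0=f_0,\qquad v_a(k,k')=f_a(k)+f_{-a}(k')+v_a^\circ(k,k')\quad(a\in A'),$$

where all $f_a$ have mean zero. The decomposition is orthogonal, so

$$\|v\|^2=\sum_{a\in\bar A}\|f_a\|^2+\sum_{a\in A'}\|v_a^\circ\|^2.$$

Consider $H_v(y)$ as a function of the label $k$ at the pixel $t$, with the other labels fixed. After subtracting its mean, this function is

$$G_{t,y}(k)=\sum_{a\in\bar A}z_a(t)f_a(k)+\sum_{\substack{a\in A'\\ t+a\in D}}v_a^\circ(k,y_{t+a})+\sum_{\substack{a\in A'\\ t-a\in D}}v_a^\circ(y_{t-a},k).$$

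Let $\Delta_t(v)$ be the average of $\|G_{t,y}\|^2$ over all labellings $y$, and put $\rho(v)^2=\sum_t\Delta_t(v)$. For fixed $k$ and uniformly distributed $y$, the terms in the last two sums are independent and have mean zero. Therefore

$$\rho(v)^2=\sum_{t\in D}\Bigl\|\sum_{a\in\bar A}z_a(t)f_a\Bigr\|^2+2\sum_{a\in A'}|E_a|\,\|v_a^\circ\|^2\ \ge\ \lambda\|v\|^2. \tag{5}$$

For the inequality, apply (2) to the vector $(f_a(k))_{a\in\bar A}$ for each $k$, and note that $|E_a|=\sum_tz_a(t)^2\ge\lambda$.

At most $N$ terms of (1) involve a given pixel. For $u\in\mathcal U_M$, every label therefore has conditional probability at least $\varepsilon=e^{-2NM}/q$, given all other labels. By averaging and the chain rule, any labelling of at most $j$ pixels has conditional probability at least $\varepsilon^j$, given any information about the remaining pixels.

#### Proof of (b)

The graph has degree at most $N-1$, so $D$ splits into at most $N$ independent sets. Let $I$ be one of them and let $w\in\mathcal U_M$. Given the labels outside $I$, the labels in $I$ are independent under $p_w$, and $H_v$ equals a constant plus $\sum_{t\in I}G_{t,y}(y_t)$.

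The conditional variance of $G_{t,y}(y_t)$ is at least $\varepsilon\|G_{t,y}\|^2$. Since $G_{t,y}$ depends on at most $N-1$ labels, $\mathbb E_w\|G_{t,y}\|^2\ge\varepsilon^{N-1}\Delta_t(v)$. The law of total variance gives $\operatorname{Var}_wH_v\ge\varepsilon^N\sum_{t\in I}\Delta_t(v)$. Averaging over $I$ yields

$$\operatorname{Var}_wH_v\ge\varepsilon^N\rho(v)^2/N .$$

Now take $v=u'-u$ and $\psi(\theta)=\log Z(u+\theta v)$. Then $\psi''(\theta)=\operatorname{Var}_{u+\theta v}H_v$, and $u+\theta v\in\mathcal U_M$ for $0\le\theta\le1$. Hence

$$\log\sum_y\sqrt{p_u(y)p_{u'}(y)}=\psi(\tfrac12)-\frac{\psi(0)+\psi(1)}2\le-\frac{\varepsilon^N}{8N}\rho(v)^2 .$$

A minimum does not exceed a geometric mean, so (b) follows from (5).

#### Proof of (a) and of the lower bound in (c)

If $\lambda>0$, injectivity follows from (b), because $M$ is arbitrary.

Let $c$ be a unit vector attaining the minimum in (2). Let $\phi\colon K\to\mathbb R$ take the values $1$ and $-1$ once each and vanish elsewhere. Define $v$ by

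$$f_a=\theta c_a\phi,\qquad v_a^\circ=0,\qquad\theta=\frac{\min\{1,M\}}{2\sqrt{1+\lambda}} .$$

Then $v\in\mathcal U_M$, $\|v\|^2=2\theta^2/q$ and $H_v(y)=\theta\sum_tF_c(t)\phi(y_t)$. If $\lambda=0$, then $p_v=p_0$, which completes (a).

For any $\lambda$, both $p_0$ and $p_v$ are product distributions, and

$$\mathrm{KL}(p_0\|p_v)\le\sum_t\log\cosh\bigl(\theta F_c(t)\bigr)\le\theta^2\lambda/2\le1/8 .$$

Pinsker's inequality gives $\mathrm{TV}(p_0,p_v)\le1/4$. Every estimator satisfies $\|\hat u\|^2+\|\hat u-v\|^2\ge\|v\|^2/2$ pointwise. Summing against $\min\{p_0,p_v\}$, we obtain

$$\mathbb E_0\|\hat u\|^2+\mathbb E_v\|\hat u-v\|^2\ge\tfrac38\|v\|^2 .$$

This proves the lower bound.

#### Proof of the upper bound in (c)

Partition $D$ into at most $2^N$ classes $T$ on which the vector $(z_a(t))_a$ is constant. In each class choose greedily a subset $T^*$ with $|T^*|\ge|T|/N^2$ such that the sets $t+\bar A$, $t\in T^*$, are pairwise disjoint.

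A *context* $\zeta$ for $T$ assigns a label to each offset $a\ne0$ with $z_a=1$ on $T$. The conditional distribution of $y_t$, given that its neighbours carry the context $\zeta$, is the same for all $t\in T$. Denote it by $\pi_{T,\zeta}(u)\in\mathbb R^K$.

Let $J$ be the number of pixels in $T^*$ which have the context $\zeta$ in the observed labelling. Let $\hat\pi_{T,\zeta}$ be the empirical distribution of their labels, or the uniform distribution if $J=0$. Given the labels outside $T^*$, these $J$ labels are independent with law $\pi_{T,\zeta}(u)$. Hence

$$\mathbb E_u|\hat\pi_{T,\zeta}-\pi_{T,\zeta}(u)|^2\le\mathbb E_u\frac2{J+1}.$$

Reveal the contexts of the pixels of $T^*$ one after another. They occupy disjoint sets, so each equals $\zeta$ with conditional probability at least $\varepsilon^N$. Thus $J$ stochastically dominates a binomial variable with parameters $|T^*|$ and $\varepsilon^N$. It follows that $\mathbb E_u(J+1)^{-1}\le\varepsilon^{-N}/|T^*|$.

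Define the norm $|\pi|_*^2=\sum_{T,\zeta}|T|\,|\pi_{T,\zeta}|^2$. There are at most $(2q)^N$ pairs $(T,\zeta)$, so

$$\mathbb E_u|\hat\pi-\pi(u)|_*^2\le2N^2(2q/\varepsilon)^N. \tag{6}$$

Let $\hat u$ minimise $|\hat\pi-\pi(\cdot)|_*$ over the compact set $\mathcal U_M$, and put $v=\hat u-u$. If $t\in T$ has the context $\zeta$ in a labelling $y$, then $G_{t,y}$ is the centred version of $\log\pi_{T,\zeta}(\hat u)-\log\pi_{T,\zeta}(u)$. The logarithm is $\varepsilon^{-1}$-Lipschitz on $[\varepsilon,1]$. Consequently,

$$\rho(v)\le\varepsilon^{-1}|\pi(\hat u)-\pi(u)|_*\le2\varepsilon^{-1}|\hat\pi-\pi(u)|_* .$$

By (6), $\mathbb E_u\rho(v)^2$ is bounded in terms of $N$, $q$ and $M$. Both remaining claims follow from (5) and the trivial bound $\|v\|^2\le4M^2N$. ∎

## Appendix B. Uniqueness on round domains

Let $\{0\}\subsetneq Q\subset\bar A$. A pixel $t\in D$ *exposes* $Q$ if exactly one point of $t+Q$ lies outside $D$. It is *interior* if $t+\bar A\subset D$.

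The proof of Theorem 2 has three parts. We first bound $\lambda$ by counting exposing pixels. We then count lattice points in thin cylinders. Finally, we use such cylinders to construct exposing pixels.

#### From exposing pixels to the eigenvalue

**Lemma 1.** *Let $n_0>0$. Suppose that there are at least $n_0$ interior pixels, and that every $Q$ with $\{0\}\subsetneq Q\subset\bar A$ is exposed by at least $n_0$ pixels. Then $\lambda\ge n_0/(2N4^N)$.*

*Proof.* Put $Q_1=\bar A$. Given $Q_j\ne\{0\}$, the pigeonhole principle yields $a_j\in Q_j\setminus\{0\}$ such that at least $n_0/N$ pixels $t$ expose $Q_j$ with outside point $t+a_j$. Put $Q_{j+1}=Q_j\setminus\{a_j\}$. This defines $a_1,\dots,a_{N-1}$ and $N-1$ families of pixels.

Fix $c$ and let $\beta\ge0$ be given by $\beta^2=(N/n_0)\sum_tF_c(t)^2$. Each family contains a pixel with $|F_c(t)|\le\beta$, and so does the set of interior pixels. The latter fact gives $|\sum_ac_a|\le\beta$.

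For $t$ in the $j$-th family, $\sum_ac_a-F_c(t)$ is the sum of $c_{a_j}$ and some of the $c_{a_i}$ with $i<j$. Thus

$$|c_{a_j}|\le2\beta+\sum_{i<j}|c_{a_i}| .$$

By induction $|c_{a_j}|\le2^j\beta$, and then $|c_0|\le2^N\beta$. Summing the squares gives $|c|^2\le2\cdot4^N\beta^2$. ∎

#### Lattice points in thin cylinders

Let $\sigma$ be the uniform probability measure on the unit sphere, and put $\eta=2^{-m-3}$. There is a constant $L\ge1$, depending only on $m$, such that for all $h,\ell>0$, all vectors $w\ne0$ and all Borel subsets $S$ of the sphere,

$$\sigma\{\nu:|\langle w,\nu\rangle|\le h\}\le Lh/|w|, \tag{7}$$

$$\sigma\{\nu:|\langle w',\nu\rangle|\le h\text{ for some }w'\in\mathbb Z^m,\ 0<|w'|\le\ell\}\le Lh\ell^{m-1}, \tag{8}$$

$$\sigma(S)\le L(\operatorname{diam}S)^{m-1}. \tag{9}$$

Here (7) and (9) are the usual bounds for zones and caps. The bound (8) follows by summing the bound for zones, because $\sum_{0<|w'|\le\ell}|w'|^{-1}=O(\ell^{m-1})$ for $m\ge2$.

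For a unit vector $\nu$, consider the cylinder

$$Y_\nu(\ell,h)=\{x:|x-\langle x,\nu\rangle\nu|\le\ell,\ |\langle x,\nu\rangle|\le h\}.$$

Its volume is $\omega\ell^{m-1}h$, where $\omega$ depends only on $m$.

**Lemma 2.** *There is $V=V(m)$ with the following property. Let $0<h\le\ell$ and $\ell^{m-1}h\ge V$. For all $\nu$ outside a set of measure at most $\eta$, every translate of $Y_\nu(\ell,h)$ contains at least $2^{-m}\omega\ell^{m-1}h$ lattice points.*

*Proof.* Write $Y=Y_\nu(\ell,h)$ and define $\tau>0$ by $L\tau h(2\tau\ell)^{m-1}=\eta$. By (8), outside a set of directions of measure at most $\eta$, the body $\tau Y$ contains no non-zero lattice point. Fix such a direction. The volume of $\tau Y$ is $V_0=\omega\eta/(2^{m-1}L)$, which depends only on $m$.

Give the torus $\mathbb R^m/\mathbb Z^m$ the metric induced by the norm with unit ball $\tau Y$. Its open balls of radius $1/2$ have volume $2^{-m}V_0$. Suppose that some point is at distance at least $j$ from the origin, where $j\ge0$ is an integer. By connectedness there are points at distances $0,1,\dots,j$. The open balls of radius $1/2$ around them are disjoint, so $j+1\le\mu:=2^m/V_0$. All distances are therefore less than $\mu$, and the lattice translates of $\mu\tau Y$ cover $\mathbb R^m$.

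Since $\tau^m\le V_0/(\omega V)$, a sufficiently large $V$ ensures $\mu\tau\le1/2$. Then $\frac12Y$ contains a measurable fundamental domain $\Phi$ of $\mathbb Z^m$. For any $x$, at least $\operatorname{vol}(\frac12Y)$ of the unit-volume tiles $p+\Phi$, $p\in\mathbb Z^m$, meet $x+\frac12Y$. For each of them, $p\in x+Y$. ∎

#### Construction of exposing pixels

**Lemma 3.** *There are $C_0,\gamma_0>0$, depending only on $m$, such that the following holds. If $D$ is $r$-round and $r\ge C_0d$, then every $Q$ with $\{0\}\subsetneq Q\subset\bar A$ is exposed by at least $\gamma_0\,s\,r^{m-1}/N^2$ pixels.*

*Proof.* We take $C_0\ge16$ and proceed in four steps.

*Step 1: directions in which $Q$ is strongly curved.* Let $\Omega$ be the set of unit vectors $\nu$ for which there is $a=a_\nu\in Q\setminus\{0\}$ with

$$\langle a-b,\nu\rangle\ge\frac{|a-b|^2}{4d}\qquad\text{for all }b\in Q. \tag{10}$$

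We claim that $\sigma(\Omega)\ge4\eta$.

Fix $b_0\in Q\setminus\{0\}$ and let $x$ range over the half-ball $|x|\le d$, $\langle x,b_0\rangle\le0$. After discarding a null set, the point $a(x)\in Q$ farthest from $x$ is unique. It is non-zero, because $|b_0-x|>|x|$.

The map $x\mapsto a(x)-x$ is a translation on each of finitely many pieces. It is also injective. Indeed, let $a=a(x)$ differ from $a'=a(x')$. Adding $|a-x|^2>|a'-x|^2$ and $|a'-x'|^2>|a-x'|^2$ gives $\langle a-a',x-x'\rangle<0$, which excludes $a-x=a'-x'$. The image of the map thus has volume $\frac12\operatorname{vol}B(0,d)$, and it lies in $B(0,2d)\setminus\{0\}$.

For $a=a(x)$, the inequality $|b-x|\le|a-x|$ is equivalent to $2\langle a-b,a-x\rangle\ge|a-b|^2$. Since $|a-x|\le2d$, the direction of $a-x$ satisfies (10). The image therefore lies in the cone over $\Omega$. Comparing volumes gives $2^m\sigma(\Omega)\ge1/2$, as claimed.

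*Step 2: a gap below the extreme point.* Put $\alpha=\eta/(2^{m-1}L)$ and

$$g=\alpha\max\bigl\{d^{-(m-1)/(m+1)},\ s/N^2\bigr\}.$$

Note that $g\le d\le r/16$. Suppose that $\nu\in\Omega$ and $\langle a_\nu-b,\nu\rangle<g$ for some $b\in Q\setminus\{a_\nu\}$. By (10), the lattice vector $w=a_\nu-b$ satisfies $0<\langle w,\nu\rangle<g$ and $|w|^2\le4dg$. By (8) and (7) respectively, the set of such $\nu$ has measure at most

$$\min\bigl\{Lg(4dg)^{(m-1)/2},\ LN^2g/s\bigr\}.$$

If the first term attains the maximum in the definition of $g$, the first bound equals $2^{m-1}L\alpha^{(m+1)/2}\le\eta$. Otherwise the second bound equals $L\alpha\le\eta$. So, on a subset of $\Omega$ of measure at least $3\eta$,

$$\langle a_\nu-b,\nu\rangle\ge\max\Bigl\{g,\frac{|a_\nu-b|^2}{4d}\Bigr\}\qquad\text{for all }b\in Q\setminus\{a_\nu\}. \tag{11}$$

*Step 3: placing the extreme point just outside $D$.* Put $\ell=\sqrt{rg}/4$ and $h=g/8$. Then $h\le\ell$ and

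$$\ell^{m-1}h=\frac{r^{(m-1)/2}g^{(m+1)/2}}{8\cdot4^{m-1}}\ge\frac{\alpha^{(m+1)/2}}{8\cdot4^{m-1}}\Bigl(\frac rd\Bigr)^{(m-1)/2}.$$

This is at least $V$ if $C_0$ is large enough in terms of $m$. Hence (11) and the conclusion of Lemma 2 both hold on a set $\Omega^*$ of measure at least $2\eta$.

Among the centres of the balls forming $D$, let $o_\nu$ maximise $\langle\cdot,\nu\rangle$, with ties broken in a fixed order. Put

$$x_\nu=o_\nu+r\nu,\qquad U_\nu=x_\nu+\tfrac g4\nu+Y_\nu(\ell,h).$$

Let $\nu\in\Omega^*$, and let $p=x_\nu+\xi$ be a lattice point of $U_\nu$. Then

$$0<\langle\xi,\nu\rangle\le g/2,\qquad|\xi|^2\le rg/16+g^2/4\le rg/8. \tag{12}$$

All of $D$ lies in the half-space $\langle x-x_\nu,\nu\rangle\le0$, so $p\notin D$.

Now let $b\in Q\setminus\{a_\nu\}$, $w=b-a_\nu$ and $\delta=-\langle w,\nu\rangle$. By (11), $\delta\ge g$ and $|w|^2\le4d\delta$. Using (12) and $|\xi+w|^2\le2|\xi|^2+2|w|^2$, we find

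$$\begin{aligned}
|p+w-o_\nu|^2-r^2&=2r\langle\xi+w,\nu\rangle+|\xi+w|^2\\
&\le rg-2r\delta+rg/4+8d\delta\\
&\le\delta\,(8d-3r/4)<0 .
\end{aligned}$$

Thus $p+w\in D$. The case $b=0$ shows that $t=p-a_\nu$ belongs to $D$. Hence $t$ exposes $Q$, with outside point $p$.

*Step 4: counting.* Let $W$ be the set of lattice points in $\bigcup_{\nu\in\Omega^*}U_\nu$. An exposing pixel determines its outside point, so at least $|W|$ pixels expose $Q$.

The choice of the centres gives $\langle o_\nu-o_{\nu'},\nu-\nu'\rangle\ge0$, and therefore $|x_\nu-x_{\nu'}|\ge r|\nu-\nu'|$. If $U_\nu$ and $U_{\nu'}$ share a lattice point, then (12) implies $|\nu-\nu'|\le\sqrt{g/r}$. By (9), a given lattice point lies in $U_\nu$ for a set of directions of measure at most $L(g/r)^{(m-1)/2}$. Integrating the number of lattice points of $U_\nu$ over $\Omega^*$ yields

$$|W|\,L\,(g/r)^{(m-1)/2}\ge2\eta\,2^{-m}\omega\,\ell^{m-1}h .$$

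So $|W|$ is at least $g\,r^{m-1}$ times a positive constant depending only on $m$. Since $g\ge\alpha s/N^2$, the lemma follows. ∎

#### Proof of Theorem 2

If $B(o,r)$ is one of the balls forming $D$, then all lattice points of $B(o,r-d)$ are interior. For large $C_0$ their number is at least a constant times $r^m\ge s\,r^{m-1}$. Lemmas 1 and 3 now give (3), and uniqueness follows from Theorem 1(a).

For a single ball, choose $a,b\in\bar A$ with $|a-b|=s$. Put $c_a=1$ and $c_b=-1$, with all other entries zero. Then $|F_c|\le1$, and $F_c(t)\neq0$ only if $t+a$ is within distance $s$ of the bounding sphere. Since $1\le s\le r$, there are at most $C_1s\,r^{m-1}$ such pixels. ∎

## Appendix C. The alternative for convex domains

A full-dimensional closed convex set is the intersection of its supporting half-spaces at regular boundary points [10, Theorem 18.8]. So $P$ is the intersection of its supporting half-planes with normals in $\mathcal N$. As $P$ is bounded, every vector $b\neq0$ has $\langle b,\nu\rangle>0$ for some $\nu\in\mathcal N$. By Theorem 1, it suffices to prove the statements about $\lambda$.

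#### Proof of Theorem 3(a)

Take $c_0=1$ and $c_a=-1$ for one $a\in A'$, with all other entries zero. Then $F_c$ is supported within distance $d$ of the boundary of $nP$, so $\lambda=O(n)$.

The number of interior pixels is of order $n^2$. By Lemma 1, it remains to show that each $Q$ with $\{0\}\subsetneq Q\subset\bar A$ is exposed by at least a constant times $n$ pixels.

We first find $\nu\in\mathcal N$ such that $\langle\cdot,\nu\rangle$ has a unique maximiser $a$ on $Q$, and $a\ne0$. If $Q$ lies on a line, any $\nu\in\mathcal N$ which has a positive product with some point of $Q$ will do.

Otherwise $Q$ spans the plane. Write $0$ as a convex combination, with positive weights, of vectors in $\mathcal N^*$. One of them, say $\nu$, has a positive product with a point of $Q$, since otherwise all of them would be orthogonal to $Q$. Ties on $Q$ occur only for finitely many directions, all rational. If $\nu$ is one of these, it is not isolated in $\mathcal N$, and we replace it by a nearby element of $\mathcal N$ without ties.

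The required property is open in $\nu$, so we may assume that $\nu$ is the normal at a regular point $x$. Normals at boundary points converging to $x$ converge to $\nu$. Hence there are $\epsilon,\delta>0$ such that

$$\langle a-b,\nu'\rangle\ge\delta\qquad\text{for all }b\in Q\setminus\{a\} \tag{13}$$

whenever $\nu'$ is an outer unit normal of $nP$ at a point within distance $\epsilon n$ of $nx$.

Consider the lattice points $p\notin nP$ with $\operatorname{dist}(p,nP)\le2$ and $|p-nx|\le\epsilon n/2$. For large $n$ their number is at least a constant times $n$. Indeed, for every boundary point $x'$ with outer unit normal $\nu'$, a lattice point nearest to $x'+\nu'$ lies outside $nP$ and within distance $2$ of $x'$.

Starting from such a $p$, repeatedly replace it by a point $p'=p+b-a\notin nP$ with $b\in Q\setminus\{a\}$, as long as one exists. Let $x'$ be the point of $nP$ nearest to $p'$, and let $\nu'$ be the direction of $p'-x'$. Then $\nu'$ is an outer normal at $x'$, and $|x'-nx|\le|p'-nx|$. Each step has length at most $2d$. So, for large $n$, (13) applies during the first $\lceil2/\delta\rceil$ steps and gives

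$$\operatorname{dist}(p,nP)\ge\langle p-x',\nu'\rangle\ge\operatorname{dist}(p',nP)+\delta .$$

The process therefore stops after fewer than $2/\delta$ steps. At its final point $p$, the pixel $p-a$ exposes $Q$. The final point is within distance $4d/\delta$ of the initial one, so each exposing pixel arises from a bounded number of initial points. This gives the required count. ∎

#### Proof of Theorem 3(b)

By strict separation, rational approximation and scaling, there is a lattice vector $b\neq0$ with $\langle b,\nu\rangle<-1$ for all $\nu\in\mathcal N^*$. The set $\{\nu\in\mathcal N:\langle b,\nu\rangle\ge-1\}$ is non-empty and compact, and consists of isolated rational points. It is therefore a finite set $\{\nu_1,\dots,\nu_k\}$.

Let $P_i$ be the supporting half-plane of $P$ with outer normal $\nu_i$, and choose a non-zero lattice vector $e_i\perp\nu_i$. For an integer $j\ge\sum_i|e_i|$, define $c\ne0$ by the identity of Laurent polynomials

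$$\sum_ac_aX^a=X^{jb}\prod_{i=1}^k(1-X^{e_i}).$$

Let $S$ be the support of $c$, and choose $A$ with $S\subset\bar A$.

Every $a\in S$ satisfies $\langle a,\nu\rangle\le0$ for all $\nu\in\mathcal N\setminus\{\nu_1,\dots,\nu_k\}$. So, for $t\in D_n$ and $a\in S$, the point $t+a$ belongs to $D_n$ exactly when it belongs to all the half-planes $nP_i$. If $t+S$ is contained in all of them except possibly one, say $nP_i$, then

$$F_c(t)=\sum_ac_a\mathbf 1_{nP_i}(t+a)=0,$$

because $nP_i$ is invariant under translation by $e_i$.

Any other $t\in D_n$ is within distance $d$ of two of the lines bounding the $nP_i$. For large $n$ these two lines cannot be parallel, since the distance between distinct parallel supporting lines grows linearly in $n$. The number of such $t$ is therefore bounded independently of $n$. As $|F_c|\le2^k$, the sum $\sum_tF_c(t)^2$ stays bounded, and so does $\lambda(D_n,A)$. ∎
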